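\documentclass[onecolumn,amsmath,amssymb,showkeys]{revtex4}

\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\trn}{^{\rm\scriptscriptstyle T}}
\newcommand{\mR}{\mathbb R}
\newcommand{\cK}{{\cal K}}
\newcommand{\cD}{{\cal D}}
\newcommand{\ex}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Exact Transmission Rates for Controlled Synchronization of Two Classes of Lurie Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Master-slave synchronization of identical Lurie systems with a globally Lipschitz nonlinearity is studied when the coder observes only the scalar output error and the controller receives only one bit per sampling period. The error is observed continuously and without noise, and the control may vary between sampling instants. The infimum of the transmission rates that allow the error to decay as $\ex^{-\eta t}$, $\eta>0$, is found for two classes of systems.

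In the first class the model is known exactly, its linear part is controllable and observable, and the master moves in a compact set along whose trajectories the slope of the nonlinearity is H\"older continuous in the mean. For small initial errors the infimum is the supremum, over ergodic measures, of $\sum_i\max\{\lambda_i+\eta,0\}/\ln2$, where $\lambda_i$ are the Lyapunov exponents of the master. For initial errors with an arbitrary known bound it is the larger of this number and the rate needed to keep the slave bounded.

In the second class only the Lipschitz constant of the nonlinearity is known and the master motion is arbitrary. The linear part is strictly passifiable, $\eta$ is less than the stability degree of its zeros, and an explicit condition is imposed which holds for all large Lipschitz constants. Given a bound on the initial error, a linear filter, a sign quantizer and a pulse controller then succeed at every rate above the infimum for the class.

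For the Chua systems of Fradkov, Andrievsky and Evans, with $\eta=0.3$ and a compact invariant set of master states containing the origin, the threshold is about $18.99$~bit/s.
\end{abstract}

\keywords{Nonlinear systems, Synchronization, Communication constraints, Lyapunov exponents}

\maketitle

\section{Introduction}

When a feedback loop is closed through a digital channel, the first question is how many bits per second the loop needs. For stabilization of a linear plant the answer is given by the unstable eigenvalues ({\it Data Rate Theorem}) \cite{NE03,TM04}. Related formulas are known for nonlinear systems near an equilibrium \cite{NEMM04,Colonius12} and for invariance of hyperbolic control sets \cite{DSK16}; see also \cite{Kawan20}. Linear plants with uncertain parameters are treated in \cite{OI14}.

For chaotic motions, the exact results mostly concern observation. In \cite{MP16,MP19} the capacity needed for regular observation by a coder that sees the full state is identified with the {\it restoration entropy}, which is expressed through Lyapunov exponents in \cite{Kawan18b}. Estimation with a prescribed decay exponent is studied in \cite{LM18}. For systems preserving a measure with bounded density, a lower bound in terms of shifted Lyapunov exponents is derived in \cite{Kawan18a} from a volume formula of Thieullen. The rate region for practical synchronization of a particular chaotic map is found in \cite{KD14}, and further results on networks can be found in \cite{Voortman21}.

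Synchronization of Lurie systems over a channel was considered in \cite{FAE06,FAE07a}, where the master output is transmitted. In \cite{FAE07,FAE09} Fradkov, Andrievsky and Evans placed the channel inside the loop, so that only the output {\it error} is coded. Theorem~1 of \cite{FAE07} states that a binary coder gives exponential synchronization if the nonlinearity is Lipschitz, the linear part is strictly passifiable and the transmission rate is high enough. Bounded disturbances were added in \cite{FAA15}. The conditions of \cite{FAE07} are only sufficient. For the Chua systems and the controller gain used there they require more than $122$~bit/s, whereas the simulations reported there suggest about $23$~bit/s. To our knowledge, the minimal rate for this loop has not been determined.

In this paper the sufficient condition is replaced by an exact threshold in two situations.

Theorem~1 concerns a known Lipschitz nonlinearity, a controllable and observable linear part, and a master moving in a compact set, under a regularity condition that admits corners. For small initial errors the threshold is the supremum of the sums of positive shifted Lyapunov exponents. For large initial errors with a known bound, the only further requirement is that the rate suffice to keep the slave bounded. Neither passifiability nor hyperbolicity is assumed. The main difficulty is that the unstable directions of the error depend on the master state, which is measured neither by the coder nor by the controller. The theorem shows that this costs no additional rate.

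Theorem~2 keeps the hypotheses of \cite{FAE07}, with an unknown nonlinearity and an arbitrary master motion, and adds an explicit condition that holds for all large Lipschitz constants. It gives the exact threshold for this class, together with a simple scheme that works at every rate above it.

In both theorems the channel is that of \cite{FAE07}, but the coder may process the continuous error signal and the controller is not restricted to a zero-order hold.

Section~\ref{Sec:scheme} states the problem and Section~\ref{Sec:coding} describes two coding procedures. The theorems are proved in Section~\ref{Sec:eval} and applied to Chua systems in Section~\ref{Sec:example}. The Appendices contain the quoted ergodic theorems and three lemmas.

\section{Description of the synchronization problem}\label{Sec:scheme}

The {\it master} and the {\it slave} are
\begin{align}
&\dot x=Ax+B\ph(y_1),\qquad y_1=Cx,\label{master}\\
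&\dot z=Az+B\ph(y_2)+Bu,\qquad y_2=Cz,\label{slave}
\end{align}
where $x,z\in\mR^n$ and $y_1$, $y_2$, $u$ are scalars. The errors $e=x-z$ and $\eps=Ce$ satisfy
\begin{align}\label{err}
\dot e=Ae+B(\zeta-u),\qquad \zeta=\ph(y_1)-\ph(y_1-\eps).
\end{align}
Put $\alpha(s)=\det(sI-A)$ and $\beta(s)=C\adj(sI-A)B$, so that $\beta/\alpha$ is the transfer function of the linear part. Norms are Euclidean, $a^+=\max\{a,0\}$, and $c$ denotes positive constants which may change from line to line.

A {\it scheme of rate} $R=1/T_s$ consists of a coder and a controller. At each instant $t_k=kT_s$, $k\ge0$, the coder sends a bit $\sigma[k]=\pm1$ determined by the restriction of $\eps$ to $[0,t_k]$. The bit arrives without delay or distortion. On $[t_k,t_{k+1})$ the controller applies a bounded piecewise continuous input determined by $\sigma[0],\dots,\sigma[k]$. In particular, it can produce at most $2^{RT+1}$ different inputs on $[0,T]$.

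Fix $\eta>0$ and a nonempty set $\cK$ of initial master states. Let $\cD_r$ be the set of initial pairs with $x(0)\in\cK$ and $|e(0)|\le r$. A scheme {\it synchronizes on} $\cD_r$ if there is a number $M$ such that
\begin{align}\label{goal}
|e(t)|\le M\ex^{-\eta t},\qquad t\ge0,
\end{align}
for all pairs in $\cD_r$. The {\it local threshold} $R_{\rm loc}$ is the infimum of the rates at which such a scheme exists for some $r>0$. The {\it semiglobal threshold} $R_{\rm sg}$ is the infimum of the rates at which one exists for every $r>0$. As in \cite{FAE07}, the scheme may depend on $r$.

One more number refers to the slave alone. Let $R_b\in[0,\infty]$ be the infimum of the rates $R$ with the following property: for every bounded set there are a controller of rate $R$ and a number $M_1$ such that each $z(0)$ in the set admits a bit sequence giving $|z(t)|\le M_1$ for all $t\ge0$.

\section{Coding procedures}\label{Sec:coding}

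Both procedures use a geometrically shrinking range, as in \cite{BL00,FAE07}.

{\it Block coder}. This procedure is used when the model is known. During the first sampling period the controller applies a fixed probing input. The response allows the coder to predict the error under any later input (Lemma~1). If necessary, finitely many bits are then spent on making the error small. After that the time, counted anew from zero, is divided into blocks whose length $T$ is a multiple of $T_s$. The input is zero on the first block, and
\begin{align}\label{block}
u(t)=M[j]\,g(t-jT)\trn v[j],\qquad M[j]=M_0\ex^{-\eta jT},\qquad jT\le t<(j+1)T,\quad j\ge1.
\end{align}
Here $g$ is a fixed $\mR^m$-valued function vanishing outside $[0,1]$. The vector $v[j]$ belongs to a fixed finite codebook ${\cal V}\subset\mR^m$, and its index is sent during the preceding block. One codebook is used for all master states (Lemma~2).

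{\it Filtered sign coder}. This procedure uses only the linear part and a Lipschitz constant $L$ of $\ph$. Let $b=CB>0$ and $A_L=A+LBC$. Suppose that $A_L$ has a real eigenvalue $\lambda_L$, and write
\begin{align}\label{factor}
\det(sI-A_L)=\alpha(s)-L\beta(s)=(s-\lambda_L)\psi(s).
\end{align}
The coder passes $\eps$ through the filter $b\psi(s)/\beta(s)$ with zero initial state. If $\hat\xi$ is the filter output, then
\begin{align}\label{pulse}
\sigma[k]=\sign\hat\xi(t_k),\qquad
u(t)=\begin{cases}M_0\rho^k\sigma[k],& t_k\le t<t_k+\tau,\\ 0,& t_k+\tau\le t<t_{k+1},\end{cases}
\end{align}
where $\sign0=1$, $\rho=\ex^{-\eta T_s}$ and $0<\tau<T_s$. This differs from the scheme of \cite{FAE07} by the filter and by the shortened holding time.

\section{Evaluation of the minimal transmission rate}\label{Sec:eval}

We begin with a known nonlinearity. Let $\Omega(y,r)$ be the difference between the supremum and the infimum of the difference quotients of $\ph$ on $[y-r,y+r]$. Three assumptions are made.
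\begin{enumerate}
\item[A1.] $|\ph(y)-\ph(y')|\le L|y-y'|$ for all $y,y'$.
\item[A2.] The pair $(A,B)$ is controllable and the pair $(A,C)$ is observable.
\item[A3.] The set $\cK$ is compact and forward invariant for \eqref{master}. There are $c,\gamma>0$ such that
\begin{align}\label{holder}
\int_0^1\Omega\big(y_1(t),r\big)\dd t\le cr^\gamma\qquad\text{for all } x(0)\in\cK,\ r>0.
\end{align}
\end{enumerate}
Inequality \eqref{holder} holds if $\ph'$ is locally H\"older continuous. Finitely many corners are also allowed, provided that no equilibrium in $\cK$ has its output at a corner (Lemma~3).

By A3, $\Omega(y_1(t),r)\to0$ as $r\to0$ for almost all $t\ge0$. For these $t$ the derivative $\kappa(t)=\ph'(y_1(t))$ exists, and every difference quotient on $[y_1(t)-r,y_1(t)+r]$ differs from it by at most $\Omega(y_1(t),r)$. For $x=x(0)\in\cK$ define
\begin{align*}
\dot\Phi_x=\big(A+\kappa(t)BC\big)\Phi_x,\qquad \Phi_x(0)=I.
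\end{align*}
By \eqref{holder}, $\kappa\in L^1[0,T]$ depends continuously on $x$, and hence so does $\Phi_x(t)$.

Let $\mu$ range over the ergodic invariant probability measures of the time-one map of \eqref{master} on $\cK$. Denote the Lyapunov exponents of $\Phi$ by $\lambda_1(\mu)\ge\dots\ge\lambda_n(\mu)$ and put
\begin{align}\label{H}
H_\eta=\frac1{\ln2}\,\sup_\mu\sum_{i=1}^n\big(\lambda_i(\mu)+\eta\big)^+ .
\end{align}

{\it Theorem 1.} Let A1--A3 hold and $\eta>0$. Then
\begin{align}\label{main}
R_{\rm loc}=H_\eta,\qquad R_{\rm sg}=\max\{H_\eta,R_b\},
\end{align}
and the corresponding schemes exist at every rate above these thresholds. Moreover:
\begin{enumerate}
\item[(i)] $R_b=0$ if the solutions of \eqref{master} starting in any bounded set are uniformly bounded for $t\ge0$;
\item[(ii)] $R_b\le\sum_i({\rm Re}\,s_i)^+/\ln2$ if $\ph(y)-\kappa_\infty y$ is bounded for some $\kappa_\infty$, where $s_i$ are the eigenvalues of $A+\kappa_\infty BC$.
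\end{enumerate}

{\it Proof. Step 1: lower bounds.} Let a scheme of rate $R$ synchronize on $\cD_r$. Take a measure $\mu$ with exactly $l\ge1$ exponents greater than $-\eta$; if there is none, $H_\eta=0$. Fix a point $x(0)$ and matrices $\Lambda=\diag(\lambda_i)$, $S(t)$ as in \eqref{reg} of Appendix~\ref{App:erg}.

For an integer $T$ and an input $u$ on $[0,T]$, let $Z_0$ be the compact set of those $z(0)$ for which this input gives the inequality \eqref{goal} on $[0,T]$. Let $Z_t$ be its image at time $t$. We estimate the volume of $Z_0$ uniformly in $u$.

For two solutions $z,z'$ starting in $Z_0$, both outputs lie within $|C|M\ex^{-\eta t}$ of $y_1(t)$. Hence $w=S^{-1}(z-z')$ satisfies
\begin{align*}
|\dot w-\Lambda w|\le\Gamma(t)|w|,\qquad
\Gamma(t)=\|S(t)^{-1}BCS(t)\|\;\Omega\big(y_1(t),|C|M\ex^{-\eta t}\big).
\end{align*}
By \eqref{holder} and \eqref{reg}, $\Gamma_j=\int_j^{j+1}\Gamma\dd t\le\ex^{-\gamma\eta j+o(j)}$. Choose an integer $j_0$ with $4\sum_{j\ge j_0}\Gamma_j<1$, and let $T>j_0$. Split $w=(w_1,w_2)$ with $w_1\in\mR^l$, and put $\Lambda_1=\diag(\lambda_1,\dots,\lambda_l)$.

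Use the coordinates $S(t)^{-1}(z-x(t))$. Let $\Sigma$ be a slice of $Z_{j_0}$ on which the last $n-l$ coordinates are constant. For two distinct points of $\Sigma$ we have $w_2(j_0)=0$. As long as $|w_2|\le|w_1|$, the ordering of the exponents gives
\begin{align*}
\frac{\rm d}{{\rm d}t}\,\frac{|w_2|}{|w_1|}\le4\Gamma(t).
\end{align*}
Therefore $|w_2|<|w_1|$ on $[j_0,T]$, and $|\dot w_1-\Lambda_1w_1|\le2\Gamma|w_1|$ there. Gronwall's inequality, applied to $\ex^{-(t-j)\Lambda_1}w_1(t)$, yields
\begin{align*}
|w_1(j)|\le\ex^{c\Gamma_j}\,|\ex^{-\Lambda_1}w_1(j+1)|,\qquad j_0\le j<T.
\end{align*}

Let $\Sigma_j\subset\mR^l$ be the projection onto the first $l$ coordinates of the image of $\Sigma$ at time $j$. The last inequality shows that $\Sigma_j$ is the image of $\ex^{-\Lambda_1}\Sigma_{j+1}$ under a map with Lipschitz constant $\ex^{c\Gamma_j}$. Thus
\begin{align*}
\vol_l\Sigma_j\le\exp\big(cl\Gamma_j-\lambda_1-\dots-\lambda_l\big)\vol_l\Sigma_{j+1}.
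\end{align*}
The set $\Sigma_T$ lies in a ball of radius $\ex^{-\eta T+o(T)}$. Consequently
\begin{align}\label{volume}
\vol_l\Sigma\le\exp\Big(-T\sum_{i\le l}(\lambda_i+\eta)+o(T)\Big),
\end{align}
uniformly in the slice and in $u$.

The set $Z_{j_0}$ lies in a fixed ball, and the map $Z_{j_0}\to Z_0$ is Lipschitz uniformly in $u$. By Fubini's theorem, the bound \eqref{volume} holds for $\vol_nZ_0$ as well. At most $2^{RT+1}$ such sets cover the ball $|z(0)-x(0)|\le r$. Letting $T\to\infty$ and taking the supremum over $\mu$, we obtain $R\ge H_\eta$.

Since $\cK$ is bounded, \eqref{goal} keeps the slave bounded. Hence also $R_{\rm sg}\ge R_b$.

{\it Step 2: the block controller.} Let $R>H_\eta$. We show that \eqref{block} can be designed so that, for some $r_0>0$ and $M$, every pair in $\cD_{r_0}$ admits a bit sequence giving \eqref{goal}. Consider the linearized equation
\begin{align}\label{lin}
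\dot e=\big(A+\kappa(t)BC\big)e-Bu.
\end{align}
It is controllable on $[0,1]$, because the term $\kappa Ce$ can be absorbed in the input. Continuous inputs are dense in $L^1[0,1]$. So for every $x\in\cK$ there is a continuous $g:[0,1]\to\mR^n$ for which
\begin{align*}
G_x=\int_0^1\Phi_x(t)^{-1}B\,g(t)\trn\dd t
\end{align*}
is invertible. Its inverse stays bounded on a neighborhood of $x$. Cover $\cK$ by finitely many such neighborhoods, stack the corresponding functions and rescale. This gives one function $g:[0,1]\to\mR^m$ such that, for every $x\in\cK$, the image of the unit ball under $G_x$ contains the unit ball of $\mR^n$.

Choose $R_1\in(H_\eta,R)$ and put $F_x=2\ex^{\eta T}\Phi_x(T)G_x$. Let $\Pi(F)$ be the product of those singular values of $F$ that exceed one. By \eqref{unif}, $\Pi(F_x)\le2^{R_1T}$ for all $x\in\cK$ if $T$ is large. Lemma~2 with $N=2^{R_1T}$ gives a codebook ${\cal V}$ with at most $cT2^{R_1T}$ elements. Fix a multiple $T\ge1$ of $T_s$ so large that this number is at most $2^{RT}$. An index then fits into one block.

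Consider block $j$, let $x=x(jT)$, and suppose that $|e(jT)|\le M[j]$. Write $e(jT)=M[j]G_xv^*$ with $|v^*|\le1$, and choose $v[j]\in{\cal V}$ with $|F_x(v[j]-v^*)|\le1$. Under the input \eqref{block}, the solution of \eqref{lin} starting from $e(jT)$ ends the block at
\begin{align*}
M[j]\,\Phi_x(T)G_x\big(v^*-v[j]\big),
\end{align*}
a vector of norm at most $M[j+1]/2$.

The true error satisfies $|e|\le cM[j]$ on the block, by A1. Hence $|\zeta-\kappa\eps|\le cM[j]\,\Omega(y_1,cM[j])$. By \eqref{holder}, the true and the linearized errors differ by at most $cM[j]^{1+\gamma}$. These constants depend on $T$ but not on $j$, $M_0$ or the initial pair. For small $M_0$ it follows that $|e((j+1)T)|\le M[j+1]$. Finally, choose $r_0$ so that $|e(0)|\le r_0$ implies $|e(T)|\le M[1]$. Induction over $j$ gives \eqref{goal}.

{\it Step 3: the coder.} Given $r$, apply the probing input of Lemma~1 on $[0,\tau]$, $\tau\le T_s$, and then zero input until $t_1$. The bit $\sigma[0]$ is ignored. We have $|e(t_1)|\le cr$ with $c$ independent of $r$.

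At time $t_1$ the coder selects any pair in $\cD_r$ consistent with the observed $\eps$. By Lemma~1, the selected pair and the true pair have the same error $e(t)$ under every subsequent input. It is therefore enough that each pair {\it admit} a successful bit sequence: the coder sends the sequence belonging to the selected pair. If $cr\le r_0$, the controller of Step~2, started at $t_1$, has this property. This proves the local statement.

{\it Step 4: large initial errors.} Let $R>\max\{H_\eta,R_b\}$ and let $r$ be arbitrary. After probing, $z(t_1)$ lies in a bounded set. Take a controller of some rate $R'<R$ which, started at $t_1$ and given suitable bits, keeps $|z|\le M_1$.

For any $x\in\cK$ and $|z|\le M_1$ there is a continuous input that makes the error zero in time $T_s$. Indeed, steer $\dot z=Az+Bv$ to the future position of the master and put $u=v-\ph(Cz)$ along this motion. By continuity and compactness, some list of $2^{N_0}$ inputs contains, for each such $(x,z)$, one that brings the error into the ball $|e|\le r_0$.

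Send the bits of the bounding controller at $t_1,t_2,\dots$. They arrive in time because $R'<R$. Up to the instant $t_{K+1}$ at most $KR'/R+1$ of them are needed. Choose an integer $K$ with $KR'/R+1+N_0\le K$. The last $N_0$ of the instants $t_1,\dots,t_K$ are then free. Use them to name the input from the list that suits $(x(t_{K+1}),z(t_{K+1}))$. Apply this input on $[t_{K+1},t_{K+2})$ and start the controller of Step~2 at $t_{K+2}$. Only finitely many inputs occur before $t_{K+2}$, so $M$ is uniform on $\cD_r$. Together with Step~3 this proves \eqref{main}.

{\it Step 5: bounds on $R_b$.} In case (i) take $u=0$. In case (ii) the slave equation is $\dot z=A_\infty z+Bu$, $A_\infty=A+\kappa_\infty BC$, up to a bounded term. Also $T^{-1}\ln\Pi(\ex^{A_\infty T})\to\sum_i({\rm Re}\,s_i)^+$. At any rate above the stated bound, the linear part of Step~2 applies to $z$ with $\eta=0$ and $\Phi(t)=\ex^{A_\infty t}$. Thus $|z(jT)|\le M_0$ implies $|z((j+1)T)|\le M_0/2+c$, which is at most $M_0$ for all large $M_0$. The theorem is proved.

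{\it Remark 1.} The coder of Theorem~1 relies on the exact model and on an exact record of $\eps$. It establishes what the channel permits, and no robustness is claimed for it. Step~1 does not use the structure of the coder, so access to both full states would not lower the thresholds.

{\it Remark 2.} The direct Lyapunov method for entropy estimates \cite{PM11} gives computable bounds on $H_\eta$. Let $P=P\trn>0$, $PB=C\trn$, and let $\theta_1\ge\dots\ge\theta_n$ be the roots of
\begin{align}\label{pencil}
\det\big(PA_L+A_L\trn P-2\theta P\big)=0.
\end{align}
Replacing $L$ by $\kappa(t)$ adds $2(\kappa-L)C\trn C\le0$ to the matrix $PA_L+A_L\trn P$. By Liouville's formula, $j$-dimensional volumes in the metric $P$ grow under $\Phi$ with exponent at most $\theta_1+\dots+\theta_j$. Therefore
\begin{align}\label{sums}
\lambda_1(\mu)+\dots+\lambda_j(\mu)\le\theta_1+\dots+\theta_j\qquad\text{for all } \mu \text{ and } j.
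\end{align}

We now turn to an unknown nonlinearity. Assumptions A2 and A3 are replaced by the following two, the first of which is that of \cite{FAE07}.
\begin{enumerate}
\item[A4.] The linear part is strictly passifiable, i.e., $\beta$ is a Hurwitz polynomial of degree $n-1$ with leading coefficient $b=CB>0$. All its roots lie in ${\rm Re}\,s<-\eta$.
\item[A5.] Factorization \eqref{factor} holds with $\lambda_L>-\eta$ and with all roots of $\psi$ in ${\rm Re}\,s<-\eta$. Moreover,
\begin{align}\label{nu}
\nu=\frac1{\ln2}\int_0^\infty|h|\dd t+\frac1{4R_*}\int_0^\infty|\dot h|\dd t<1,\qquad R_*=\frac{\lambda_L+\eta}{\ln2},
\end{align}
where $h(t)\ex^{-\eta t}$ is the impulse response of the strictly proper function $1-\beta(s)/(b\psi(s))$.
\end{enumerate}

{\it Theorem 2.} Let $\eta>0$ and let A4 hold. Then A5 holds for all sufficiently large $L$. For every $L$ satisfying A5 the following is true.
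\begin{enumerate}
\item[(a)] If $R>R_*$, there are $\tau\in(0,T_s)$ and $c_1,c_2>0$ such that the scheme \eqref{pulse} gives
$|e(t)|\le c_2M_0\ex^{-\eta t}$, $t\ge0$, for every $M_0>0$, every $\ph$ satisfying A1, every $x(0)\in\mR^n$ and every $|e(0)|\le c_1M_0$.
\item[(b)] If $R<R_*$, then for $\ph(y)=Ly$ and $\cK=\{0\}$ no scheme synchronizes on any $\cD_r$, $r>0$.
\end{enumerate}

{\it Proof.} As $L\to\infty$, $n-1$ roots of $\alpha-L\beta$ tend to the roots of $\beta$. The remaining root is real and equals $bL+O(1)$. Hence $b\psi\to\beta$. Write the impulse response as an integral over a fixed contour in ${\rm Re}\,s<-\eta$ surrounding the roots of $\beta$. It follows that both integrals in \eqref{nu} tend to zero, so A5 holds for large $L$.

Now assume A5. Since $\beta(\lambda_L)\ne0$, we may put
\begin{align*}
\ell=b\,C\adj(\lambda_LI-A_L)/\beta(\lambda_L),\qquad \xi=\ell e.
\end{align*}
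Output feedback does not change the numerator: $C\adj(sI-A_L)B=\beta(s)$. Thus $\ell A_L=\lambda_L\ell$ and $\ell B=b$. With $v=\zeta-L\eps-u$ we have
\begin{align}\label{xi}
\dot e=A_Le+Bv,\qquad \dot\xi=\lambda_L\xi+bv.
\end{align}
If $\ph(y)=Ly$, then $v=-u$. One input on $[0,T]$ can then ensure \eqref{goal} only for $\xi(0)$ in an interval of length $O(\ex^{-(\lambda_L+\eta)T})$. Counting the inputs proves (b).

To prove (a), take Laplace transforms in \eqref{xi}; all signals grow at most exponentially. The transform of $v$ cancels in the combination
\begin{align}\label{laplace}
b\psi(s)\tilde\eps(s)-\beta(s)\tilde\xi(s)=\frac{b\,C\adj(sI-A_L)-\beta(s)\ell}{s-\lambda_L}\,e(0).
\end{align}
By the choice of $\ell$, the right-hand side is a polynomial of degree at most $n-2$, with coefficients linear in $e(0)$.

Take $c_1=\tau^2$. Let $X$, $\hat X$, $E$ be the signals $\xi$, $\hat\xi$, $\eps$ multiplied by $\ex^{\eta t}/(b\tau M_0)$. Below, $c$ and the constants in $O(\tau)$ depend only on $A,B,C,L,\eta,R$. We have $X(0),E(0)=O(\tau)$. Dividing \eqref{laplace} by $\beta$ and by $b\psi$ gives, respectively,
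\begin{align}\label{conv}
\hat X(t)=X(t)+O(\tau),\qquad X(t)-E(t)=\int_0^th(t')X(t-t')\dd t'+O(\tau).
\end{align}
By A1 and \eqref{xi}, on $[t_k,t_{k+1})$
\begin{align}\label{X}
\dot X=(\lambda_L+\eta)X-a(t)E-\tau^{-1}\ex^{\eta(t-t_k)}\sigma[k]\,{\bf 1}_{[t_k,t_k+\tau)}(t),\qquad 0\le a(t)\le2bL.
\end{align}
The unknown term $-a(t)E$ cannot increase $|X|$ when $E$ has the sign of $X$. We show that this is the case whenever $|X|>1$.

Suppose that $|X-E|$ reaches the value one, and let $t^*$ be the first such instant. The following estimates are made on $[0,t^*]$. Assume that $|X(t_k)|\le2$, which is true for $k=0$. For small $\tau$, \eqref{X} and Gronwall's inequality give $|X|\le4$ during the pulse, and
\begin{align*}
X(t_k+\tau)=X(t_k)-\sigma[k]+O(\tau).
\end{align*}
By \eqref{conv}, $\sigma[k]X(t_k)\ge-c\tau$. Hence $|X(t_k+\tau)|\le1+c\tau$. After the pulse, ${\rm d}|X|/{\rm d}t\le(\lambda_L+\eta)|X|$ whenever $|X|>1$, because $|X-E|\le1$. Therefore
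\begin{align}\label{barrier}
|X(t)|\le(1+c\tau)\,2^{R_*(t-t_k)},\qquad t_k+\tau\le t\le t_{k+1}.
\end{align}
Since $R_*T_s<1$, this gives $|X(t_{k+1})|\le2$ for small $\tau$. By induction the estimates hold on all of $[0,t^*]$.

Let $Q$ be the $T_s$-periodic function equal to $2^{t/T_s}$ on $[0,T_s)$. Its mean is $1/\ln2$. Its mean absolute deviation is at most $1/2$, because $1\le Q\le2$. On an interval $J$ of length $T_s$, the function $|h|$ differs from a constant by at most $\frac12\int_J|\dot h|$. Hence
\begin{align*}
\int_J|h(t')|\,Q(t^*-t')\dd t'\le\frac1{\ln2}\int_J|h|\dd t'+\frac{T_s}4\int_J|\dot h|\dd t'.
\end{align*}
The sum of these bounds over the intervals $J=[jT_s,(j+1)T_s]$, $j\ge0$, is at most $\nu$. Outside the pulses $|X|\le(1+c\tau)Q$ by \eqref{barrier}. The pulses contribute at most $4\tau\sum_J\sup_J|h|=O(\tau)$ to the integral in \eqref{conv}. Thus $|X(t^*)-E(t^*)|\le\nu+O(\tau)<1$ for small $\tau$, a contradiction.

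Fix such a $\tau$. The estimates now hold for all $t\ge0$, so $|E|\le5$. Hence $|\eps|$, $|\zeta|$ and $|u|$ are at most $cM_0\ex^{-\eta t}$. By the root argument at the beginning of the proof, the spectrum of $A-KBC$ lies in ${\rm Re}\,s<-\eta$ for large $K$. The equation $\dot e=(A-KBC)e+B(K\eps+\zeta-u)$ now gives (a). The theorem is proved.

{\it Remark 3.} A Lipschitz constant can always be enlarged. Therefore Theorem~2(a) applies to every system covered by Theorem~1 of \cite{FAE07}, with any decay exponent below the stability degree of $\beta$. Optimality refers to the class of nonlinearities with the constant $L$ actually used. For values of $L$ violating A5 the threshold of the class is not determined here.

\section{Example. Minimal rate for the Chua systems}\label{Sec:example}

{\it Master and slave}. Take the systems of \cite{FAE07}:
\begin{align*}
A=\begin{bmatrix}-p&p&0\\1&-1&1\\0&-q&0\end{bmatrix},\quad
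B=\begin{bmatrix}p\\0\\0\end{bmatrix},\quad C=[1,0,0],\quad
\ph(y)=m_0y+m_1\big(|y+1|-|y-1|\big),
\end{align*}
with $p=10$, $q=15.6$, $m_0=0.33$, $m_1=0.945$. Here $L=\ph'(0)=2.22$, $\beta=p(s^2+s+q)$ and $\alpha=(s+p)(s^2+s+q)-ps$. These polynomials are coprime, so A2 holds. Equilibria satisfy $\ph(y)=y$, which fails at the corners $y=\pm1$. By Lemma~3, A3 holds for every compact forward invariant set $\cK$. Further,
\begin{align*}
\alpha-L\beta=s^3-11.2s^2-6.6s-190.32,\qquad
\lambda_L\approx12.8633,\qquad \psi(s)\approx s^2+1.6633s+14.7956.
\end{align*}

{\it Lyapunov exponents}. Apply Remark~2 with $P=\diag(1/p,P_i)$, where
\begin{align*}
P_1=\begin{bmatrix}1+2q/\lambda_L^2&2/\lambda_L\\2/\lambda_L&1/q\end{bmatrix}>0,\qquad
P_2=\begin{bmatrix}1&-1/(2q)\\-1/(2q)&1/q\end{bmatrix}>0.
\end{align*}
Put $d=\lambda_L^2+\lambda_L+q$. For $i=1$ the matrix $P$ maps the eigenvector $[d,\lambda_L,-q]\trn$ of $A_L$ to the eigenvector $[d/p,\lambda_L,1]\trn$ of $A_L\trn$. Hence $\lambda_L$ is an exact root of \eqref{pencil}. The other roots are approximately $2.82$ and $-4.49$. For $i=2$ the roots are approximately $12.947$, $-0.5$ and $-1.247$, and their sum is $11.2$. By \eqref{sums}, for $0<\eta\le0.4$,
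\begin{align*}
H_\eta\ln2\le\max\{\lambda_L+\eta,\ 12.45+2\eta,\ 11.2+3\eta\}=\lambda_L+\eta.
\end{align*}
If $0\in\cK$, the measure concentrated at the origin gives equality.

{\it Boundedness}. The function $\ph(y)-m_0y$ is bounded. The polynomial $\alpha-m_0\beta=s^3+7.7s^2+12.3s+104.52$ has a root in $(-7.84,-7.83)$ and a complex pair whose sum lies in $(0.13,0.14)$. So $R_b<0.21$~bit/s.

{\it Threshold}. By Theorem~1, for every compact forward invariant $\cK$ containing the origin,
\begin{align}\label{chua}
R_{\rm loc}=R_{\rm sg}=\frac{\lambda_L+\eta}{\ln2},\qquad 0<\eta\le0.4.
\end{align}
If $0\notin\cK$, the right-hand side remains an upper bound. For the value $\eta=0.3$ used in \cite{FAE07} it is about $18.99$~bit/s. For comparison, the first condition of Theorem~1 of \cite{FAE07} reads $R>|CB|(K+L)=122.2$~bit/s at the gain $K=10$ chosen there.

{\it Filtered sign coder}. Assumption A4 holds for $\eta<0.5$. We have $h(t)=h_0\ex^{-at}\cos(\omega t+\phi)$ with $h_0\approx0.7552$, $a\approx0.8317-\eta$, $\omega\approx3.7555$, $\phi\approx0.4985$. Integration between consecutive zeros gives
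\begin{align*}
\int_0^\infty|h|\dd t=\frac{h_0}{a^2+\omega^2}\Big(a\cos\phi-\omega\sin\phi+\frac{2\omega\,\ex^{-a(\pi/2-\phi)/\omega}}{1-\ex^{-a\pi/\omega}}\Big),\qquad
\int_0^\infty|\dot h|\dd t\le\frac{h_0\sqrt{a^2+\omega^2}}a.
\end{align*}
Both expressions increase with $\eta$. At $\eta=0.1$ they are less than $0.63$ and $4$, respectively. Since $R_*>18.5$, we get $\nu<0.97$ for $0<\eta\le0.1$. For these $\eta$ the scheme \eqref{pulse} works at every rate above \eqref{chua} and for every master motion. In particular, it gives exponential synchronization, with some positive exponent, at every rate above $\lambda_L/\ln2\approx18.56$~bit/s. Below this rate no scheme does so when the master rests at the origin.

\section{Conclusion}

The minimal transmission rate has been found for two versions of the controlled synchronization problem in which only the output error is coded. For a known Lurie system satisfying A1--A3 it is determined by the Lyapunov exponents of the master and, for large initial errors, by the rate needed to keep the slave bounded. For an unknown Lipschitz nonlinearity, under A4 and A5, it is determined by one eigenvalue and is approached by a filtered sign coder.

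Several questions remain open. The number $R_b$ has been computed or bounded only in the two cases of Theorem~1, and the threshold for an unknown nonlinearity is not known when A5 fails. Measurement noise and channel errors have not been considered.

\appendix

\section{Ergodic theorems}\label{App:erg}

{\it Multiplicative Ergodic Theorem} \cite{Oseledets68}. For an ergodic $\mu$ and $\mu$-almost every $x$ there is a basis $v_1,\dots,v_n$ such that $t^{-1}\ln|\Phi_x(t)v_i|\to\lambda_i(\mu)$ and $t^{-1}\ln\det\Phi_x(t)\to\sum_i\lambda_i(\mu)$ as $t\to\infty$. The singular values of $\Phi_x(t)$ have the same exponents.

Real and integer times give the same limits, because $\Phi_x(t)^{\pm1}$ is uniformly bounded for $0\le t\le1$. Put $V=[v_1,\dots,v_n]$ and $\Lambda=\diag(\lambda_i)$. The column norms and the modulus of the determinant of $\Phi_x(t)V\ex^{-t\Lambda}$ are $\ex^{o(t)}$. By Cramer's rule,
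\begin{align}\label{reg}
S(t)=\Phi_x(t)V\ex^{-t\Lambda}\quad\text{satisfies}\quad\|S(t)^{\pm1}\|\le\ex^{o(t)}.
\end{align}

{\it Semiuniform Subadditive Ergodic Theorem} \cite{Schreiber98,SS00}. Let $\Theta$ be a continuous map of a compact metric space into itself. Let $f_j$ be continuous functions with $f_{i+j}\le f_i+f_j\circ\Theta^i$. Then
\begin{align*}
\lim_{j\to\infty}\frac1j\max_xf_j(x)=\sup_{\mu\ {\rm ergodic}}\ \lim_{j\to\infty}\frac1j\int f_j\dd\mu .
\end{align*}

The product $\Pi(F)$ of the singular values exceeding one (an empty product is one) equals $\max_{i\ge0}\|{\wedge^iF}\|$. Hence $\Pi(FG)\le\Pi(F)\Pi(G)$. The two theorems, applied to $f_j(x)=\log_2\Pi(\ex^{\eta j}\Phi_x(j))$, give
\begin{align}\label{unif}
\lim_{T\to\infty}\frac1T\max_{x\in\cK}\log_2\Pi\big(\ex^{\eta T}\Phi_x(T)\big)=H_\eta .
\end{align}

\section{Lemma 1}

For analytic systems, inputs that distinguish all distinguishable states were constructed in \cite{Sussmann79}. The following lemma provides such an input for the nonsmooth systems considered here.

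{\it Lemma 1.} Let A1--A3 hold and $r,T_s>0$. There are $\tau\in(0,T_s]$ and a smooth input on $[0,\tau]$ such that:
\begin{enumerate}
\item[1.] $|e(\tau)|\le2r$ for every pair in $\cD_r$;
\item[2.] if two pairs in $\cD_r$ give the same $\eps$ on $[0,\tau]$, then they give the same $e(t)$, $t\ge0$, under every continuation of the input.
\end{enumerate}

{\it Proof of Lemma 1.} If $\ph$ is affine, \eqref{err} is an observable linear system independent of the master. Then $u=0$ and a small $\tau$ suffice. Let $\ph$ not be affine.

{\it Periods}. Call $\varpi$ a period if $\ph(y+\varpi)-\ph(y)$ is constant on $\mR$; zero is always a period. Let $D$ be the diameter of $C\cK$. Let ${\cal P}_Y$ be the set of $\varpi\in[-D,D]$ for which this difference is constant on $[-Y,Y]$.

Suppose that $Y>D$ and ${\cal P}_Y$ is infinite. Differences of its elements give arbitrarily small $a\ne0$ for which $\ph(y+a)-\ph(y)$ is constant on $[-Y+D,Y-D]$. Then $\ph'$ has the same value at all points of this interval where it exists, so $\ph$ is affine there. Hence ${\cal P}_Y$ is finite for large $Y$. These sets decrease with $Y$. We may therefore fix $Y$ such that ${\cal P}_Y$ is finite, consists of periods, and $\ph$ is not affine on $[-Y,Y]$.

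{\it The input}. Write $\partial={\rm d}/{\rm d}t$. By A2, $\beta\ne0$; let $\beta_0s^l$ be its leading term. Put $Y'=Y+2+\max_{\cD_r}|y_2(0)|$. Take a smooth function $\chi$ with values in $[0,1]$, supported in $(0,\tau)$ and equal to one on $J=[\tau/3,2\tau/3]$. Define
\begin{align*}
\vartheta=\frac{Y'\chi(t)}{\beta_0\omega^l}\sin\Big(\omega t-\frac{l\pi}2\Big),\qquad
u=\alpha(\partial)\vartheta,\qquad z_\omega=\adj(\partial I-A)B\,\vartheta.
\end{align*}
Then $\dot z_\omega=Az_\omega+Bu$ and $z_\omega(0)=z_\omega(\tau)=0$. For fixed $\tau$,
\begin{align*}
Cz_\omega=\beta(\partial)\vartheta=Y'\chi(t)\sin\omega t+O(1/\omega).
\end{align*}
The difference $\bar z=z-z_\omega$ satisfies $\dot{\bar z}=A\bar z+B\ph(C\bar z+Cz_\omega)$. Fix $\tau\le T_s$ so small that the bound $|Cz_\omega|\le Y'+1$ implies $|C\bar z(t)-y_2(0)|\le1$ on $[0,\tau]$ and $|x(\tau)-\bar z(\tau)|\le2r$, for all pairs in $\cD_r$. For all large $\omega$ we obtain statement~1 and the following {\it sweeping property}: $y_2$ takes every value in $[-Y,Y]$ on each subinterval of $J$ of length $2\pi/\omega$.

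{\it Pairs with the same output}. Let ${\cal F}$ be the finite-dimensional space of solutions of $\partial\,\alpha(\partial)\beta(\partial)f=0$. Its elements are analytic, so $\|f\|_J=\max_J|f|$ is a norm on ${\cal F}$.

Consider two pairs with the same $\eps$ on $[0,\tau]$, and mark the second by primes. Put $\Delta=y_1'-y_1$. On $[0,\tau]$ we also have $\Delta=y_2'-y_2$, and $w=\zeta'-\zeta$ equals
\begin{align}\label{w}
w=\big[\ph(y_1+\Delta)-\ph(y_1)\big]-\big[\ph(y_2+\Delta)-\ph(y_2)\big].
\end{align}
The difference $d=e'-e$ satisfies $\dot d=Ad+Bw$ and $Cd=0$. Thus $\beta(\partial)w=\alpha(\partial)Cd=0$ in the sense of distributions, and $w$ coincides on $[0,\tau]$ with an element of ${\cal F}$.

Let $\varpi$ be a period and $\delta=\Delta-\varpi$. Then \eqref{w} remains true with $\delta$ in place of $\Delta$. Variation of constants for $x'-x$ gives, for all $t\ge0$,
\begin{align}\label{volterra}
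\delta(t)=f(t)+\int_{\tau/3}^tC\ex^{A(t-t')}B\,\big[\ph(y_1+\delta)-\ph(y_1)\big](t')\dd t',\qquad f\in{\cal F}.
\end{align}
By A1, $\|f\|_J\le c\|\delta\|_J$. Differentiation is a bounded operator on ${\cal F}$, so
\begin{align}\label{equi}
\|\dot\delta\|_J\le c\|\delta\|_J,
\end{align}
where $c$ does not depend on the pairs or on $\omega$.

If $\|\delta\|_J=0$, then $f=0$, and Gronwall's inequality in \eqref{volterra} gives $\delta(t)=0$ for all $t\ge0$. In this case the two pairs have the same error equation \eqref{err}. Moreover $w=0$, so $d=0$ on $[0,\tau]$ by observability. The conclusion of statement~2 then holds.

{\it Passage to the limit}. Suppose that statement~2 fails for a sequence $\omega_j\to\infty$, and index the offending pairs by $j$. We have $|w_j|\le2LD$. Along a subsequence the initial master states converge in $\cK$, and $y_{1,j}\to y_1$, $\Delta_j\to\Delta$, $w_j\to w$ uniformly on $J$.

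Take $t\in J$ and $y\in[-Y,Y]$. By the sweeping property there are $t^{(j)}\to t$ in $J$ with $y_{2,j}(t^{(j)})=y$. The limit of \eqref{w} at these instants shows that $\ph(y+\Delta(t))-\ph(y)$ does not depend on $y$. So $\Delta(t)\in{\cal P}_Y$. By continuity, $\Delta$ equals one period $\varpi$ throughout $J$.

Put $\delta_j=\Delta_j-\varpi$ and $\varrho_j=\|\delta_j\|_J$. Then $\varrho_j\to0$, and $\varrho_j>0$ because statement~2 fails for these pairs. We have \eqref{equi} and $\|w_j\|_J\le2L\varrho_j$. Along a further subsequence, $\delta_j/\varrho_j\to\bar\delta$ and $w_j/\varrho_j\to\bar w$ uniformly on $J$, with $\|\bar\delta\|_J=1$.

By A3 there is $t\in J$ such that $\bar\delta(t)\ne0$ and $\Omega(y_1(t),a)\to0$ as $a\to0$. Let $y\in[-Y,Y]$ be any point where $\ph$ is differentiable, and choose $t^{(j)}$ as before. Divide \eqref{w}, written with $\delta_j$ at the instant $t^{(j)}$, by $\varrho_j$. In the limit,
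\begin{align*}
\bar w(t)=\big(\ph'(y_1(t))-\ph'(y)\big)\,\bar\delta(t).
\end{align*}
Thus $\ph'(y)$ does not depend on $y$, and $\ph$ is affine on $[-Y,Y]$. This contradiction proves statement~2 for all large $\omega$.

\section{Lemma 2}

The proof of this lemma is the random choice argument familiar from the theory of $\epsilon$-nets \cite{HW87}.

{\it Lemma 2.} For given $n,m$ there is $c$ such that, for every $N\ge2$, the ball $|v|\le2$ in $\mR^m$ contains a set ${\cal V}$ of at most $cN\ln N$ points with the following property. For every $n\times m$ matrix $F$ with $\Pi(F)\le N$ and every $|v^*|\le1$ there is $v\in{\cal V}$ with $|F(v-v^*)|\le1$.

{\it Proof of Lemma 2.} All admissible matrices satisfy $\|F\|\le N$. So there is a family of at most $(cN^2)^{nm+m}$ admissible pairs $(F',v')$ which approximates every admissible pair $(F,v^*)$ to within $1/(8N)$ in each component.

For one such pair, let $a_1,\dots,a_m$ be the singular values of $F'$, completed by zeros. The set
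\begin{align*}
\{v:\ |v-v'|\le1,\ |F'(v-v')|\le1/2\}
\end{align*}
contains an ellipsoid with semiaxes $1/(2\max\{1,a_i\})$. It therefore occupies a fraction at least $4^{-m}/N$ of the ball $|v|\le2$. The probability that $K$ independent uniform points of this ball all miss it is at most $\exp(-4^{-m}K/N)$. For a suitable $K\le cN\ln N$, the sum of these probabilities over the family is less than one. Hence some set ${\cal V}$ of $K$ points meets all these sets.

Given $(F,v^*)$, take an approximating pair and a corresponding point $v\in{\cal V}$. Then
\begin{align*}
|F(v-v^*)|\le|F'(v-v')|+\|F-F'\|\,|v-v'|+\|F\|\,|v'-v^*|\le\frac12+\frac1{8N}+\frac18<1 .
\end{align*}

\section{Lemma 3}

{\it Lemma 3.} Let A1 hold and let $(A,C)$ be observable. Suppose that finitely many points, called corners, divide $\mR$ into closed intervals on each of which $\ph$ has a locally H\"older continuous derivative. Let $\cK$ be compact and forward invariant, and let it contain no equilibrium whose output is a corner. Then \eqref{holder} holds.

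{\it Proof of Lemma 3.} Since $\Omega\le2L$, only small $r$ matter. If $y_1(t)$ is farther than $r$ from all corners, $\Omega(y_1(t),r)$ is at most a constant times a positive power of $r$. It remains to bound in the same way the time spent within distance $r$ of a corner $y^*$.

Along a trajectory in $\cK$ put
\begin{align*}
f_0=y_1-y^*,\qquad f_i=CA^{i-1}\big(Ax+B\ph(y^*)\big),\quad i=1,\dots,n.
\end{align*}
These functions of time have continuous and uniformly bounded derivatives, and $|\dot f_i-f_{i+1}|\le c|f_0|$ for $i<n$. Let $U_i(r)$ be the set of $t\in[0,1]$ at which $|f_0|,\dots,|f_i|\le r$, and let $|U_i(r)|$ be its measure. By observability, $f_0,\dots,f_n$ vanish together only at an equilibrium with output $y^*$. By compactness, $U_n(r)$ is empty for small $r$, uniformly in the trajectory.

Let $i<n$. Divide $[0,1]$ into intervals of equal length $a\in[r^{1/3},2r^{1/3}]$. On an interval that meets $U_i(r)$ we have $|f_0|,\dots,|f_i|\le ca$. Take a sufficiently large constant $c'$. If $|f_{i+1}|\le c'a$ on the whole interval, the interval lies in $U_{i+1}(c'a)$. Otherwise $|\dot f_i|\ge a$ on the whole interval, and its intersection with $U_i(r)$ has measure at most $2r/a$. There are $1/a$ intervals, so
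\begin{align*}
|U_i(r)|\le|U_{i+1}(2c'r^{1/3})|+2r^{1/3}.
\end{align*}
Downward induction on $i$ gives $|U_0(r)|\le c\,r^{3^{-n}}$, which completes the proof.

\end{document}
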